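# A STRONGLY CONVERGENT METHOD FOR SPLIT COMMON FIXED POINT PROBLEMS THAT ADAPTS TO THE SINGULAR VALUES OF THE LINEAR OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable problem $x\in Fix(U)$, $Ax\in Fix(T)$ in real Hilbert spaces. Here $A$ is bounded and linear, $U$ and $T$ are demicontractive with known constants $\kappa$ and $\mu$, and $I-U$, $I-T$ are closed at zero. We construct a method that converges strongly to the viscosity solution determined by an arbitrary contraction. Its iterates satisfy $\|Ax-TAx\|\le\varepsilon$ after
$$O\Big(1+\sum_{j\ge1}\log_2^+\frac{R\,\sigma_j(A)}{(1-\mu)\,\varepsilon\sqrt j}\Big)$$
evaluations of $T$, $A$ and $A^*$, where $\sigma_j(A)$ are the singular values of $A$ and $R$ is an initial distance bound. The method knows neither $R$ nor the singular values. For every fixed $A$, this number of evaluations of $T$ is worst-case optimal up to universal constants, even among randomized methods. The count does not include evaluations of $U$ or the work on auxiliary finite-dimensional convex programs.

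**Keywords.** Split common fixed point problem; Demicontractive mappings; Singular values; Inscribed ellipsoids; Oracle complexity.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $U:H_1\to H_1$ and $T:H_2\to H_2$. The split common fixed point problem asks for an element of
$$\Omega:=\{x\in H_1:\ x\in Fix(U),\ Ax\in Fix(T)\}.\tag{1.1}$$
Censor and Segal [1] formulated it as an extension of the split feasibility problem of Censor and Elfving [2]. In the inverse problems that motivate it, $A$ is typically compact.

For a $\kappa$-demicontractive $U$ and a $\mu$-demicontractive $T$, Cui and Wang [3] obtained weak convergence of
$$x_{n+1}=U_\lambda\big(x_n-\gamma_nA^*(I-T)Ax_n\big),\qquad \gamma_n=\frac{(1-\mu)\|(I-T)Ax_n\|^2}{2\|A^*(I-T)Ax_n\|^2},\tag{1.2}$$
where $U_\lambda=(1-\lambda)I+\lambda U$, and $\gamma_n=0$ if $TAx_n=Ax_n$. Strongly convergent variants followed, many based on Moudafi's viscosity method [4]; see, for instance, [5, 6, 7]. Taiwo, Mewomo and Gibali [8] placed a contraction $f$ inside the outer operator:
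$$x_{n+1}=U_{\lambda_n}\big(\alpha_nf(x_n)+(1-\alpha_n)(x_n-\gamma_nA^*(I-T)Ax_n)\big).\tag{1.3}$$

**Theorem 1.1.** [8, Theorem 3.1] *Suppose that $\Omega\ne\emptyset$, that $I-U$ and $I-T$ are demiclosed at zero, and that $f$ has contraction constant $\nu<1/\sqrt2$. Let $\alpha_n\to0$, $\sum\alpha_n=\infty$, and let $\lambda_n$ stay in a compact subset of $(0,1-\kappa)$. Then (1.3) converges strongly to the unique $z\in\Omega$ with*
$$\langle (I-f)z,x-z\rangle\ge0\quad\text{for all }x\in\Omega.\tag{1.4}$$

This theorem gives no estimate of the work required. Summing the basic inequality of [3] shows that (1.2) meets a point with $\|(I-T)Ax\|\le\varepsilon$ within
$$O\big(1+\|A\|^2R^2/((1-\mu)^2\varepsilon^2)\big)\tag{1.5}$$
steps when it starts within distance $R$ of $\Omega$. The faster rates known to us need further structure:

- regularity or error bounds, as in Cegielski, Reich and Zalas [9] and Barros et al. [10];
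- nonexpansiveness, as in Lieder [11];
- finite dimension, as in the ellipsoid algorithms for fixed points [12, 13].

For linear equations, decay of the singular values is known to speed up conjugate gradients [14, Chapter 7]. We are not aware of a corresponding result for (1.1).

We determine the worst-case number of evaluations of $T$ for each individual operator $A$. Put
$$N_A(t):=\sum_{j\ge1}\log_2^+\frac{t\,\sigma_j(A)}{\sqrt j}.\tag{1.6}$$
Theorem 3.1 gives a scheme that converges strongly to the point $z$ of Theorem 1.1. It allows every $\nu<1$ and needs only closedness at zero. Its residual stays below $\varepsilon$ after $O\big(1+N_A(R/((1-\mu)\varepsilon))\big)$ evaluations of $T$, $A$ and $A^*$. Theorem 3.2 gives a matching lower bound on evaluations of $T$, for every $A$.

The new bound is never of larger order than (1.5), and it is $o(\varepsilon^{-2})$ for every compact $A$. If $\sigma_j(A)\asymp j^{-\beta}$, it has order $\varepsilon^{-2/(2\beta+1)}$. No error bound or continuity of $U$ and $T$ is assumed. The price is a heavier iteration than (1.3): the scheme stores its cuts, solves finite-dimensional convex programs, and may evaluate $U$ several times per evaluation of $T$.

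The main tool is a regularized, dimension-free form of the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [15], with a scale chosen from the observed residuals. Lemma 3.1 adapts the volume argument of [15, 16]. Regularized log-determinants also appear in the spectral mistake bounds of [17]. The outer loop is a viscosity form of the shrinking projection method [18, 19]. That closedness suffices for shrinking projections is known from Bauschke, Chen and Wang [20]. The lower bound uses the bisection and string-guessing techniques of [21, 22].

Section 2 collects notation and auxiliary facts. Section 3 contains the scheme and both theorems. Applications and examples occupy Sections 4 and 5, and Section 6 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, $\log$ for the natural logarithm, and $\log^+=\max\{\log,0\}$. A *polyhedron* is an intersection of finitely many closed half-spaces, possibly none.

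**Definition 2.1.** A self-mapping $S$ of a Hilbert space, with $Fix(S)\neq\emptyset$, is *$\kappa$-demicontractive*, $\kappa\in[0,1)$, if
$$\langle y-Sy,y-p\rangle\ge\tfrac{1-\kappa}2\|y-Sy\|^2\quad\text{for all }y\text{ and all }p\in Fix(S).\tag{2.1}$$
We call $I-S$ *closed at zero* if $y_n\to y$ and $y_n-Sy_n\to0$ imply $Sy=y$. It is *demiclosed at zero* if weak convergence of $y_n$ suffices here.

**Remark 2.1.** The set $Fix(S)$ consists exactly of the points $p$ satisfying (2.1) for every $y$. Hence it is closed and convex.

The singular values of a bounded operator are
$$\sigma_j(A)=\inf_{\operatorname{rank}Y<j}\|A-Y\|=\sup_{\dim V=j}\ \min_{x\in V,\ \|x\|=1}\|Ax\|,\tag{2.2}$$
with $\sigma_j(A)=0$ for $j>\dim H_1$. See [23] for the equality. They are nonincreasing in $j$, and $\sigma_j(PA)\le\sigma_j(A)$ for every orthogonal projection $P$. Let
$$M_A(t):=\#\{j:\ t\sigma_j(A)>\sqrt j\}\le t^2\|A\|^2 .$$

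**Lemma 2.1.** *For $t\ge 0$,*
$$\sum_{l\ge0}M_A(2^{-l}t)\le N_A(2t),\qquad 1+N_A(2t)\le17\,(1+N_A(t)).$$

*Proof.* An index $j\le M_A(t)$ is counted $\lceil\log_2(t\sigma_j(A)/\sqrt j)\rceil$ times in the first sum. This gives the first inequality.

If $16i\le M_A(2t)$, then $(t/2)\sigma_i(A)>\sqrt i$. Hence $M_A(2t)\le16(1+M_A(t/2))\le16(1+N_A(t))$. Now use $N_A(2t)\le N_A(t)+M_A(2t)$. $\square$

The next fact is standard.

**Lemma 2.2.** *If closed convex sets $C_n$ decrease to $C_\infty\neq\emptyset$, then $P_{C_n}w\to P_{C_\infty}w$ for every $w$.*

*Proof.* Put $p_n=P_{C_n}w$. For $l\ge n$ we have $\|p_l-p_n\|^2\le\|p_l-w\|^2-\|p_n-w\|^2$, and $\|p_l-w\|\le\operatorname{dist}(w,C_\infty)$. So $\{p_n\}$ is Cauchy, and its limit is the nearest point of $C_\infty$ to $w$. $\square$

Let $\mathcal X$ be the set of invertible self-adjoint operators $X$ on $H_1$ such that $0\preceq X\preceq I$ and $I-X$ has finite rank. Their determinants are finite products of eigenvalues.

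Suppose we are given $u\in H_1$, a nonempty polyhedron $C$, finitely many pairs $(a_i,b_i)\in H_1\times\mathbb R$, and $\eta>0$ with
$$b_i-\langle a_i,x\rangle\ge\eta\quad\text{for all }x\in C\text{ and all }i.\tag{2.3}$$
For $s>0$ consider the program
$$\begin{cases}\text{minimize}&\Phi(x,X):=\|x-u\|^2/s^2-\log\det X\quad\text{over }C\times\mathcal X,\\ \text{subject to}& s\langle Xa_i,a_i\rangle^{1/2}\le b_i-\langle a_i,x\rangle\quad\text{for all }i.\end{cases}\tag{2.4}$$
The constraints say that an ellipsoid with center $x$ and semiaxes at most $s$ lies in the half-spaces $\langle a_i,\cdot\rangle\le b_i$. Denote the optimal value by $\varphi(s)\ge0$.

**Lemma 2.3.** *Program (2.4) reduces to a finite-dimensional convex program and has a solution $(x_0,X_0)$. Every feasible pair satisfies*
$$\Phi(x,X)\ge\varphi(s)+\|x-x_0\|^2/s^2.\tag{2.5}$$

In particular $x_0$ is unique. We call it the *center*.

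*Proof.* Let $V$ be spanned by the $a_i$ and the normals defining $C$. Replace $x$ by $u+P_V(x-u)$ and $X$ by $P_VXP_V+P_{V^\perp}$. This preserves feasibility. It does not increase $\Phi$, because $X\preceq I$ and the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.

The reduced program is feasible by (2.3): take $X$ small on $V$. Its sublevel sets are compact, so it has a solution. In the variables $(x,X^{1/2})$, the feasible set and $-\log\det X$ are convex. Strong convexity of the quadratic term then gives (2.5). $\square$

## 3. Main Results

We first describe the inner procedure.

**Procedure $\mathcal P(u,C,\delta,K)$.** The input is a point $u$, a polyhedron $C\supset\Omega$, a tolerance $\delta>0$ and an integer $K\ge1$. The procedure keeps a list of entries $(y_i,r_i,a_i,b_i)$, which is initially empty.

*Step 1.* If the list is empty, put $y=P_Cu$. Otherwise put
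$$\eta=\tfrac{1-\mu}2\min_i\|r_i\|,\qquad B=P_WA,\quad W=\operatorname{span}\{r_i\}.$$
Let $\rho$ be the least number $2^l$, $l\in\mathbb Z$, with $\rho\ge\operatorname{dist}(u,C)$. Let $m$ be the least of $1,4,16,\dots$ with
$$\rho\,\sigma_m(B)/\sqrt m\le\eta/2.\tag{3.1}$$
Put $s=\rho/\sqrt m$, and let $y$ be the center of (2.4).

*Step 2.* Compute $h=y-Uy$. If $\|h\|>\delta$, replace $C$ by
$$\{x\in C:\ \langle h,y-x\rangle\ge\tfrac{1-\kappa}2\|h\|^2\}$$
and go to Step 1.

*Step 3.* Compute $r=Ay-TAy$. If $r=0$, return $(y,C)$. Otherwise put $a=A^*r/\|r\|$ and $b=\langle a,y\rangle$, append $(y,r,a,b)$ to the list, and replace $C$ by
$$\{x\in C:\ b-\langle a,x\rangle\ge\tfrac{1-\mu}2\|r\|\}.$$
If the list has $K$ entries, return $(y_i,C)$ for an $i$ minimizing $\|r_i\|$. Otherwise go to Step 1.

The operator $B^*$ vanishes on $W^\perp$ and maps $r_i/\|r_i\|$ to $a_i$. So the singular values of $B$ can be computed from the list, with no further access to $A$.

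Our scheme starts from any $u_1\in H_1$ and $C_0=H_1$:
$$\begin{cases}(x_n,C_n)=\mathcal P(u_n,C_{n-1},\delta_n,2^n),\\ u_{n+1}=P_{C_n}f(u_n),\end{cases}\qquad n\ge1.\tag{3.2}$$
We use the following conditions.

(A1) $U$ is $\kappa$-demicontractive and $T$ is $\mu$-demicontractive.

(A2) $\Omega\ne\emptyset$.

(A3) $I-U$ and $I-T$ are closed at zero.

(A4) $f:H_1\to H_1$ is a contraction with constant $\nu\in[0,1)$, and $0<\delta_n\to0$.

The first lemma shows that a cut through the center raises the value of (2.4) by an absolute constant.

**Lemma 3.1.** *Let $(x_0,X_0)$ solve (2.4). Let $(x_1,X_1)$ be feasible and satisfy $s\langle X_1a,a\rangle^{1/2}\le\langle a,x_0-x_1\rangle$ for some $a\ne0$. Then $\Phi(x_1,X_1)\ge\varphi(s)+1/5$.*

*Proof.* Work in a finite-dimensional subspace containing $a$, all $a_i$, $x_1-x_0$ and the ranges of $I-X_0$ and $I-X_1$. Operators are extended by the identity on its orthogonal complement. Put
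$$E=X_0^{1/2},\qquad Z=(E^{-1}X_1E^{-1})^{1/2},\qquad \bar x=\frac{x_0+x_1}2,\qquad v=\frac{x_1-x_0}{2s}.$$
Then $\|Ew\|^2=\langle X_0w,w\rangle$ and $\|ZEw\|^2=\langle X_1w,w\rangle$ for all $w$. Also
$$\frac{\|\bar x-u\|^2}{s^2}=\frac{\|x_0-u\|^2+\|x_1-u\|^2}{2s^2}-\|v\|^2.$$
It suffices to find $X$ such that $(\bar x,X)$ is feasible and
$$\log\det X\ge\tfrac12(\log\det X_0+\log\det X_1)+\log\tfrac98-\|v\|^2.\tag{3.3}$$
Indeed, we then have $\varphi(s)\le\Phi(\bar x,X)\le\frac12(\varphi(s)+\Phi(x_1,X_1))-\log\frac98$, and $2\log\frac98>\frac15$.

*Case 1: $Z$ has an eigenvalue at most $1/2$.* Take $X=E\big(\frac{I+Z}2\big)^2E$. Since $\langle Xw,w\rangle^{1/2}\le\frac12(\|Ew\|+\|ZEw\|)$, we have $X\preceq I$, and $(\bar x,X)$ is feasible. If $\zeta_j$ are the eigenvalues of $Z$, then
$$\frac{\det X}{(\det X_0\det X_1)^{1/2}}=\prod_j\frac{(1+\zeta_j)^2}{4\zeta_j}\ge\frac98 .$$
This gives (3.3).

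*Case 2: $Z\succeq I/2$.* Put $G=EZE$. Then
$$\langle Gw,w\rangle\le\|Ew\|\|ZEw\|,\qquad G\preceq I,\qquad G\preceq2X_1,\qquad \det G=(\det X_0\det X_1)^{1/2}.$$
Let $G'=G+\langle v,\cdot\rangle v$. Fix $i$ and write $\ell_0=b_i-\langle a_i,x_0\rangle$, $\ell_1=b_i-\langle a_i,x_1\rangle$. Then
$$s^2\langle G'a_i,a_i\rangle\le\ell_0\ell_1+\tfrac14(\ell_0-\ell_1)^2=(b_i-\langle a_i,\bar x\rangle)^2.$$
By hypothesis, $\langle a,v\rangle^2\ge\frac14\langle X_1a,a\rangle\ge\frac18\langle Ga,a\rangle$. The Cauchy–Schwarz inequality yields $\langle G^{-1}v,v\rangle\ge\frac18$. Hence
$$\det G'=(1+\langle G^{-1}v,v\rangle)\det G\ge\tfrac98\det G.$$
Since $G\preceq I$, at most one eigenvalue of $G'$ exceeds $1$, and it is at most $1+\|v\|^2$. Let $X$ be obtained by lowering this eigenvalue, if there is one, to $1$. Then $(\bar x,X)$ is feasible and $\log\det X\ge\log\det G'-\|v\|^2$. This gives (3.3). $\square$

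Next we control the center and the dependence on the scale.

**Lemma 3.2.** *In (2.3)–(2.4), suppose that $a_i=B^*g_i$, where $B:H_1\to H_2$ has finite rank and $\|g_i\|=1$. Put $d=\operatorname{dist}(u,C)$ and $q(s)=\#\{j:s\sigma_j(B)>\eta/2\}$. Then:*

(a) $\varphi(s)\le d^2/s^2+2\sum_j\log^+(s\sigma_j(B)/\eta)$;

(b) *the center $y$ satisfies* $\|y-u\|^2\le d^2+3s^2q(s)$;

(c) $\varphi(s)\le\varphi(s')+d^2/(2s^2)+2q(s)\log(2s/s')$ *for* $0<s'\le s$;

(d) $\varphi(s/2)\le\varphi(s)+3d^2/s^2+9q(s)$.

*Proof.* Let $p=P_Cu$, and let $e_j$ be orthonormal right singular vectors for the nonzero singular values of $B$. Define
$$Xe_j=\min\{1,\eta^2/(s\sigma_j(B))^2\}\,e_j,$$
and let $X=I$ on $\ker B$. Then $s^2BXB^*\preceq\eta^2I$, so $(p,X)$ is feasible by (2.3). This proves (a).

Let $\Pi$ be the orthogonal projection onto the span of $e_1,\dots,e_{q(s)}$. Then $s\|(I-\Pi)a_i\|\le\eta/2$. Let $(x,X)$ now solve (2.4) at a scale $s'\le s$, and put
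$$\beta=s'/(2s),\qquad Y=\beta I+(1-\beta)(I-\Pi).$$
We have $YXY\in\mathcal X$ and $\det(YXY)=\beta^{2q(s)}\det X$. Moreover,
$$s\|X^{1/2}Ya_i\|\le\frac{s'}2\|X^{1/2}a_i\|+\frac\eta2\le b_i-\Big\langle a_i,\frac{x+p}2\Big\rangle .$$
So $\big(\frac{x+p}2,YXY\big)$ is feasible at scale $s$, and
$$\varphi(s)\le\frac{\|x-u\|^2+d^2}{2s^2}-\log\det X+2q(s)\log\frac{2s}{s'} .$$
This implies (c). For $s'=s$ it rearranges to $\|x-u\|^2\le d^2+(4\log2)s^2q(s)$, which implies (b).

Finally, a solution at scale $s$ is feasible at scale $s/2$. Thus $\varphi(s/2)\le\varphi(s)+3\|y-u\|^2/s^2$, and (d) follows from (b). $\square$

**Lemma 3.3.** *Assume (A1) and (A2). Let $\varepsilon>0$ and put*
$$D=\operatorname{dist}(u,\Omega),\qquad\theta=\frac{8D}{(1-\mu)\varepsilon},\qquad L=1+\log_2^+(\theta\|A\|).$$
*The procedure $\mathcal P(u,C,\delta,K)$ is well defined and stops. If $(x,C')$ is its output, then:*

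(i) $\Omega\subset C'\subset C$, $\ \|x-Ux\|\le\delta$, *and* $\|x-u\|\le4\operatorname{dist}(u,C')$;

(ii) *until Step 3 meets a residual with $\|r\|\le\varepsilon$, Step 2 makes at most $2L+100L^2D^2/((1-\kappa)^2\delta^2)$ cuts;*

(iii) *if $K>2+380N_A(2\theta)$, then $\|(I-T)Ax\|\le\varepsilon$.*

*Proof.* **Part 1: basic properties.** By (2.1), every cut keeps $\Omega$ inside $C$. In particular $a\ne0$ in Step 3. Condition (2.3) holds by construction.

The first listed point $y_1$ is the projection of $u$ onto the polyhedron current at that time. Hence every point $x$ of a later polyhedron satisfies
$$\|x-u\|\ge\|x-y_1\|\ge\frac{(1-\mu)\|r_1\|}{2\|a_1\|}.$$
Since $\|a_1\|\le\sigma_1(B)$, it follows that $\rho$ is well defined whenever the list is nonempty, and
$$\eta/\sigma_1(B)\le\rho<2D.\tag{3.4}$$
The number $m$ exists because $B$ has finite rank, and (3.4) excludes $m=1$. By minimality, (3.1) fails for $m/4$. Therefore
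$$4\le m\le4M_A(2\rho/\eta),\qquad q(s)<m.\tag{3.5}$$
Lemma 3.2(b) now gives $\|y-u\|\le2\rho\le4\operatorname{dist}(u,C)$. When the list is empty, $\|y-u\|=\operatorname{dist}(u,C)$. This proves (i), once termination is known.

**Part 2: the cuts in Step 2.** While the list is empty, each such cut raises $\operatorname{dist}(u,C)^2$ by at least $(1-\kappa)^2\delta^2/4$. So there are at most $4D^2/((1-\kappa)^2\delta^2)$ of them.

Call an execution of Step 1 a *pass* if the list is nonempty and all listed residuals have norm greater than $\varepsilon$. The passes are consecutive. Number them $k=1,2,\dots$, and write $\rho_k,m_k,s_k,\eta_k,B_k$ for their parameters and $\varphi_k$ for their optimal values. Then
$$\eta_k>\eta_*:=(1-\mu)\varepsilon/2,\qquad\theta=4D/\eta_*.$$
The numbers $\rho_k$ and $\sigma_j(B_k)$ are nondecreasing in $k$, and $\eta_k$ is nonincreasing. Hence $m_k$ is nondecreasing.

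Call the transition from pass $k$ to pass $k+1$ *regular* if $(\rho_{k+1},m_{k+1})=(\rho_k,m_k)$. A cut in Step 2 moves the center by at least $(1-\kappa)\delta/2$. So for a regular transition, (2.5) and Lemma 3.1 give
$$\varphi_{k+1}-\varphi_k\ge\begin{cases}(1-\kappa)^2\delta^2/(4s_k^2)&\text{after a cut in Step 2},\\ 1/5&\text{after a cut in Step 3}.\end{cases}\tag{3.6}$$

By (3.4) and (3.5), $\eta_*/\|A\|\le\rho_k<2D$ and $4\le m_k\le4\theta^2\|A\|^2$. Thus $\rho_k$ and $m_k$ each take at most $L$ values, and the passes form at most $2L$ blocks on which both are constant. The sum in Lemma 3.2(a) has fewer than $m_k$ nonzero terms, so
$$0\le s_k^2\varphi_k\le\rho_k^2(1+2L)\le12LD^2 .$$
By (3.6), a block contains at most $1+48LD^2/((1-\kappa)^2\delta^2)$ cuts in Step 2. Adding these bounds proves (ii).

If the procedure never stopped, it would compute finitely many residuals $r$, all nonzero, and make infinitely many cuts in Step 2. This contradicts (ii) for small $\varepsilon$.

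**Part 3: changes of scale.** Put $N=N_A(2\theta)$ and $M(\rho)=M_A(2\rho/\eta_*)$. Below, sums over $\rho$ run over integer powers of $2$. By Lemma 2.1 and (3.5),
$$\sum_{\rho<2D}M(\rho)\le N,\qquad m_k\le4M(\rho_k)\le4N .$$
Give each transition the weight
$$w_k=m_{k+1}-m_k+\sum_{\rho_k<\rho\le\rho_{k+1}}M(\rho).$$
Then $\sum_kw_k\le5N$. A regular transition has weight $0$, and any other has $w_k\ge m_k/4\ge1$. We claim that
$$\varphi_{k+1}\ge\varphi_k-13w_k.\tag{3.7}$$
Let $\varphi(\cdot)$, $q(\cdot)$ and $d$ refer to the data of pass $k$, so that $d^2/s_k^2\le m_k$. Pass $k+1$ has more constraints, whence $\varphi_{k+1}\ge\varphi(s_{k+1})$. This settles the case $s_{k+1}=s_k$.

*Case 1: $s_{k+1}<s_k$.* Then $m_{k+1}\ge4m_k$ and $s_k^2/s_{k+1}^2\le m_{k+1}/m_k$. By Lemma 3.2(c),
$$\varphi_k-\varphi(s_{k+1})\le\frac{m_k}2+m_k\log\frac{4m_{k+1}}{m_k}\le2m_k+(m_{k+1}-m_k)\le2w_k .$$

*Case 2: $s_{k+1}>s_k$.* Both scales are powers of $2$. Summing Lemma 3.2(d) over $s=2s_k,4s_k,\dots,s_{k+1}$ gives
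$$\varphi_k-\varphi(s_{k+1})\le m_k+9\sum_sq(s).$$
To each such $s$ associate $\rho=s\sqrt{m_{k+1}}$. These are distinct powers of $2$ in $(\rho_k,\rho_{k+1}]$. If $j\le q(s)$, then
$$s_{k+1}\sigma_j(B_{k+1})\ge s\sigma_j(B_k)>\eta_k/2\ge\eta_{k+1}/2 .$$
So $j<m_{k+1}$ by (3.1), and consequently
$$\rho\,\sigma_j(A)/\sqrt j\ge s\sigma_j(B_k)>\eta_*/2.$$
Thus $q(s)\le M(\rho)$, and $\varphi_k-\varphi(s_{k+1})\le4w_k+9w_k$. This proves (3.7).

**Part 4: the cuts in Step 3.** At pass $k$, a nonzero term in the sum of Lemma 3.2(a) has $j<m_k$, and hence $s_k\le\rho_k/\sqrt j$. Therefore
$$0\le\varphi_k\le m_k+2N_A(\rho_k/\eta_*)\le6N.\tag{3.8}$$
Let $\chi_k=1$ if pass $k$ ends with a cut in Step 3, and $\chi_k=0$ otherwise. By (3.6) and (3.7), every transition satisfies
$$\varphi_{k+1}-\varphi_k\ge\chi_k/5-14w_k .$$
Suppose that $K\ge3$ and $\|(I-T)Ax\|>\varepsilon$. Then $K$ residuals were computed, all of norm greater than $\varepsilon$. Exactly $K-2$ passes before the last one have $\chi_k=1$. Summing and using (3.8), we obtain
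$$(K-2)/5\le6N+70N.$$
So $K\le2+380N$, which proves (iii). $\square$

**Theorem 3.1.** *Assume (A1)–(A4). Then the sequence $\{x_n\}$ generated by (3.2) converges strongly to the unique solution $z\in\Omega$ of (1.4), and $\|x_n-Ux_n\|\le\delta_n$ for all $n$. Moreover, put*
$$R=\max\Big\{\|u_1-z\|,\frac{\|f(z)-z\|}{1-\nu}\Big\}.$$
*For every $\varepsilon>0$ there is an index $n_\varepsilon$ such that $\|(I-T)Ax_n\|\le\varepsilon$ for all $n\ge n_\varepsilon$, and $x_1,\dots,x_{n_\varepsilon}$ are computed with at most*
$$8+1520\,N_A\Big(\frac{16R}{(1-\mu)\varepsilon}\Big)\tag{3.9}$$
*evaluations of each of $T$, $A$ and $A^*$.*

*Proof.* The set $\Omega$ is closed and convex, and (1.4) says that $z=P_\Omega f(z)$. So $z$ exists and is unique by Banach's principle. Since $z\in C_n$,
$$\|u_{n+1}-z\|\le\|f(u_n)-z\|\le\nu\|u_n-z\|+\|f(z)-z\|.$$
By induction, $\operatorname{dist}(u_n,\Omega)\le\|u_n-z\|\le R$.

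Let $K_\varepsilon=2+380N_A(16R/((1-\mu)\varepsilon))$, and let $n_\varepsilon$ be the least $n$ with $2^n>K_\varepsilon$. Lemma 3.3(iii) gives the residual bound for all $n\ge n_\varepsilon$. The first $n_\varepsilon$ calls of the procedure execute Step 3 fewer than $2^{n_\varepsilon+1}\le4K_\varepsilon$ times. This is (3.9).

By Lemma 3.3(i), $\|x_n-Ux_n\|\le\delta_n$. As $\varepsilon$ was arbitrary,
$$x_n-Ux_n\to0,\qquad(I-T)Ax_n\to0.\tag{3.10}$$

Let $C_\infty=\bigcap_nC_n\supset\Omega$, and let $\bar z$ be the fixed point of the contraction $P_{C_\infty}f$. Then
$$\|u_{n+1}-\bar z\|\le\nu\|u_n-\bar z\|+\|P_{C_n}f(\bar z)-P_{C_\infty}f(\bar z)\|.$$
The last term tends to zero by Lemma 2.2, so $u_n\to\bar z$. Lemma 3.3(i) gives
$$\|x_n-u_n\|\le4\operatorname{dist}(u_n,C_n)\le4\|u_n-\bar z\|,$$
and hence $x_n\to\bar z$. By (3.10) and (A3), $\bar z\in\Omega$. Finally, $\langle(I-f)\bar z,x-\bar z\rangle\ge0$ on $C_\infty$, and so on $\Omega$. Thus $\bar z=z$. $\square$

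We now show that (3.9) cannot be improved for any $A$. A *method with $n$ evaluations* chooses at most $n$ points of $H_2$, adaptively and possibly at random. It learns the value of $T$ at each of them and then returns a point of $H_1$. It may know all other data and use them without limit.

**Theorem 3.2.** *Fix a bounded linear operator $A$, numbers $R,\varepsilon>0$ and $\mu\in[0,1)$, and let $U=I$. Consider all $\mu$-demicontractive mappings $T$ such that $I-T$ is demiclosed at zero and $\Omega$ contains a point of norm at most $R$. Suppose that, for each of them, a method with $n$ evaluations returns $x$ with $\|(I-T)Ax\|\le\varepsilon$ with probability at least $1/2$. Then*
$$n+1\ge\frac17\,N_A\Big(\frac{R}{10(1-\mu)\varepsilon}\Big).$$

*Proof.* Put $\eta=(1-\mu)\varepsilon$, $t=R/(10\eta)$ and $M=M_A(t)$. We may assume $M\ge1$.

For each $j\le M$, use (2.2) to choose a $j$-dimensional subspace on which $\|Ax\|\ge\frac12\sigma_j(A)\|x\|$. Apply the singular value decomposition to the restriction of $A$ to the sum of these subspaces. This gives orthonormal systems $e_1,\dots,e_M$ and $v_1,\dots,v_M$ with $Ae_j=\tau_jv_j$ and $\tau_j\ge\sigma_j(A)/2$. Put
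$$\beta_j=R\tau_j/\sqrt M,\qquad L_j=\max\{0,\lfloor\log_3(\beta_j/\eta)\rfloor\},\qquad\Lambda=\sum_{j\le M}L_j .$$
Since $M!\ge(M/e)^M$ and $5/3>\sqrt e$,
$$\Lambda\ge\sum_{j\le M}\log_3\frac{5t\sigma_j(A)}{3\sqrt M}\ge\sum_{j\le M}\log_3\frac{t\sigma_j(A)}{\sqrt j}=\frac{N_A(t)}{\log_23}.\tag{3.11}$$

Order the $\Lambda$ pairs $(j,l)$, $1\le l\le L_j$, lexicographically. For signs $\omega_{jl}\in\{-1,1\}$ define
$$z_\omega=\frac{2R}{\sqrt M}\sum_{j,l}\omega_{jl}3^{-l}e_j,\qquad c_{jl}=2\beta_j\sum_{i<l}\omega_{ji}3^{-i}.$$
Then $\|z_\omega\|\le R$ and
$$\omega_{jl}\big(\langle Az_\omega,v_j\rangle-c_{jl}\big)\ge\beta_j3^{-l}\ge\eta.\tag{3.12}$$
Say that $y\in H_2$ *passes test $(j,l)$* if $\omega_{jl}(\langle y,v_j\rangle-c_{jl})>0$. Define
$$T_\omega y=\begin{cases}y+2\varepsilon\,\omega_{jl}v_j&\text{if }(j,l)\text{ is the first test that }y\text{ fails},\\ Az_\omega&\text{if }y\text{ passes all tests}.\end{cases}$$

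By (3.12), $Fix(T_\omega)=\{Az_\omega\}$. In the first case of the definition, (3.12) also gives
$$\langle y-T_\omega y,y-Az_\omega\rangle\ge2\varepsilon\eta=\tfrac{1-\mu}2\|y-T_\omega y\|^2 .$$
In the second case (2.1) is obvious. So $T_\omega$ is $\mu$-demicontractive.

A residual of norm less than $2\varepsilon$ occurs only in the second case. Hence $y_k-T_\omega y_k\to0$ forces $y_k\to Az_\omega$, and $I-T_\omega$ is demiclosed at zero. For the same reason, the method succeeds only if $Ax$ passes all tests.

Choose the signs independently and uniformly, and condition on the method's own randomness. Regard $Ax$ as query number $n+1$. Each query inspects the signs in order, up to its first failed test, or all of them if it fails none. Let $p_i$ be the number of signs inspected by the first $i$ queries together, with $p_0=0$.

The first $i$ answers are determined by the inspected signs. Conditionally on these signs, the next query is fixed and the remaining signs are independent and uniform. Each threshold $c_{jl}$ depends only on earlier signs. So the next query passes each new test with conditional probability at most $1/2$. Therefore
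$$\Pr(p_{i+1}-p_i>l)\le2^{-l}\quad(l\ge0),$$
and $\mathbb E\,p_{n+1}\le2(n+1)$.

Success implies $p_{n+1}=\Lambda$. Averaging also over the method's randomness, we get $\Lambda/2\le2(n+1)$. The claim follows from (3.11) and $4\log_23<7$. $\square$

**Remark 3.1.** For $f=0$ and $u_1=0$, the number $R$ in Theorem 3.1 is the least norm of a solution. By Lemma 2.1, the factors $16$ and $1/10$ inside $N_A$ change $1+N_A$ only by universal factors. Let $n^*$ be the least number of evaluations of $T$ that guarantees residual $\varepsilon$ on the class of Theorem 3.2. The two theorems give
$$1+n^*\asymp1+N_A\Big(\frac R{(1-\mu)\varepsilon}\Big),$$
with constants independent of the spaces and of $A,\mu,R,\varepsilon$.

## 4. Applications

We specialize Theorem 3.1 to the two problems treated in [8]. Condition (A4) is assumed throughout. Optimality is not claimed for these smaller classes of mappings.

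**4.1. The split feasibility problem.** Let $\psi_i:H_i\to\mathbb R$ be convex and $1$-Lipschitz, $i=1,2$. We seek $x$ with $\psi_1(x)\le0$ and $\psi_2(Ax)\le0$. Choose subgradients $g_i(y)\in\partial\psi_i(y)$ and put
$$G_iy=y-\frac{\psi_i(y)}{\|g_i(y)\|^2}\,g_i(y)\quad\text{if }\psi_i(y)>0,\qquad G_iy=y\quad\text{otherwise}.$$
If $\psi_i$ is the distance to a closed convex set, then $G_i$ is the metric projection onto it.

**Theorem 4.1.** *If the problem is solvable, then (3.2) with $U=G_1$, $T=G_2$ and $\kappa=\mu=0$ converges strongly to the solution selected by (1.4). We have $\psi_1(x_n)\le\delta_n$ for all $n$, and $\psi_2(Ax_n)\le\varepsilon$ after $O(1+N_A(R/\varepsilon))$ evaluations of $\psi_2$ and $g_2$.*

*Proof.* We have $Fix(G_i)=\{\psi_i\le0\}$. For $p$ in this set, the subgradient inequality gives $\langle y-G_iy,y-p\rangle\ge\|y-G_iy\|^2$. So (A1) holds. Since $\|g_i(y)\|\le1$, we also have $\psi_i(y)\le\|y-G_iy\|$. This gives (A3) and converts the residual bounds of Theorem 3.1 into the stated ones. $\square$

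**4.2. The split variational inequality problem.** Let $Q_i\subset H_i$ be nonempty, closed and convex. Let $F_i:H_i\to H_i$ satisfy $\langle F_ix-F_iy,x-y\rangle\ge\beta\|F_ix-F_iy\|^2$ for some $\beta>0$. We seek a solution $x$ of the variational inequality for $F_1$ on $Q_1$ such that $Ax$ solves the one for $F_2$ on $Q_2$.

**Theorem 4.2.** *Suppose that this problem is solvable, and let $0<\lambda<2\beta$. Then (3.2) with $U=P_{Q_1}(I-\lambda F_1)$, $T=P_{Q_2}(I-\lambda F_2)$ and $\kappa=\mu=0$ converges strongly to the solution selected by (1.4). We have $\|(I-T)Ax_n\|\le\varepsilon$ after $O(1+N_A(R/\varepsilon))$ evaluations of $F_2$.*

*Proof.* Both mappings are nonexpansive, and their fixed points are the solutions of the two variational inequalities. Hence (A1)–(A3) hold, and Theorem 3.1 applies. $\square$

## 5. Examples

The following examples are analytic; no computations are reported.

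**Example 5.1.** Termwise integration gives
$$N_A(t)=\frac1{\log2}\int_0^t\frac{M_A(\tau)}\tau\,d\tau .$$
For fixed $A$, $R$ and $\mu$, Remark 3.1 therefore yields the following orders as $t\to\infty$ and $\varepsilon\to0$. Here $\beta>0$.

| Operator | $M_A(t)$ | Optimal number of evaluations of $T$ |
|---|---|---|
| noncompact | $\asymp t^2$ | $\asymp\varepsilon^{-2}$ |
| compact | $o(t^2)$ | $o(\varepsilon^{-2})$ |
| $\sigma_j\asymp j^{-\beta}$ | $\asymp t^{2/(2\beta+1)}$ | $\asymp\varepsilon^{-2/(2\beta+1)}$ |
| $\sigma_j\asymp e^{-\beta j}$ | $\asymp\log t$ | $\asymp\log^2(1/\varepsilon)$ |
| rank $r\ge1$ | eventually $r$ | $\asymp r\log(1/\varepsilon)$ |

For the integration operator on $L^2(0,1)$ we have $\sigma_j=2/((2j-1)\pi)$, so the order is $\varepsilon^{-2/3}$. The Radon transform on the unit disc, with its usual weighted range space, has singular values proportional to $(l+1)^{-1/2}$ with multiplicity $l+1$ [24]. Thus $\sigma_j\asymp j^{-1/4}$, and the order is $\varepsilon^{-4/3}$.

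**Example 5.2.** Scheme (1.3) does not satisfy a bound like (3.9), even in dimension one. Let $H_1=H_2=\mathbb R$, $A=U=I$, $f=0$ and $0<\varepsilon<1/4$. The mapping
$$Ty=y+\min\{2\varepsilon,1-y\}$$
is nonexpansive, and $\Omega=\{1\}$. Take $\mu=0$ and start (1.3) at $x_1=0$. While $x_n\le1-2\varepsilon$, it reads $x_{n+1}=(1-\alpha_n)(x_n+\varepsilon)$. So, for any $\alpha_n\in[0,1]$, the residual equals $2\varepsilon$ for all $n\le1/\varepsilon-1$. Scheme (3.2), started at $u_1=0$, reaches residual $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations of $T$.

## 6. The Conclusion

Under (A1)–(A4), scheme (3.2) converges strongly to the same viscosity solution as the method of [8]. For every bounded linear operator, it also uses a worst-case optimal number of evaluations of $T$, up to universal constants, without prior spectral information. The estimates concern residuals, and no rate for $\|x_n-z\|$ is asserted. We have not optimized the constants. It remains open whether the same bound can be reached by steps as cheap as those of (1.3).
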